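# Minimax Estimation in Functional Partial Linear Regression Model under an Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper finds the minimax rate for the nonparametric function in the functional partial linear model. We assume that, for every $m$, the first $m$ principal component scores have covariance matrix at least $\kappa\lambda_mI$ after the scalar covariate is regressed out, where $\lambda_m$ is the $m$th eigenvalue and $0<\kappa<1$. The other assumptions are the usual decay, fourth moment and smoothness conditions, and no moment of the error is required. The exponent of the rate can depend on the constant $\kappa$, through the root $\theta\in(0,1)$ of $\theta\sum_{i\ge1}\kappa^i/(i-\theta)=1$. When the nonparametric function is sufficiently smooth, there is a critical value of $\kappa$. Above it, the rate of Yu, Zhang and Du (2017) can be improved by a power of $n$. Below it, every estimator misses that rate by a power of $n$. At the critical value exactly one logarithm is lost.

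**Keywords:** functional data analysis; minimax lower bound; median regression; functional principal component analysis; renewal inequality

**2010 Mathematics Subject Classification:** 62G08, 62C20

## §1. Introduction

The functional partial linear model explains a response by a linear functional $\langle\beta_0,X\rangle$ of a curve and a smooth function $g_0(Z)$ of a second covariate. How well the two terms can be separated depends on the joint law of $X$ and $Z$. Lian [1] obtained rates slower than those of the one-component models, and noted that lower bounds were missing. Boente et al. [2] gave rates for robust estimators in the prediction distance, which measures the sum of the two terms. Guo et al. [3] estimated each term as well as if the other were known, assuming $\mathsf E(X|Z)=0$.

Yu, Zhang and Du [4] used composite quantile regression on $m$ principal components and B-splines. For eigenvalues $\lambda_j\asymp j^{-a}$, slope coefficients $O(j^{-b})$ and $g_0$ of smoothness $r$, their bound for $\|\widehat g-g_0\|^2$ is
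$$s_n=n^{-2r/(2r+1)}+n^{-q/(q+1)},\qquad q=a+2b-1.$$
Dependence enters their proof through their Lemma 7, which says that the residual Gram matrix of the scores has smallest eigenvalue of order $\lambda_m$. We ask what the best rate is under a condition of this kind.

The closest general theory concerns additive models. Wahl [5] and van de Geer and Muro [6] obtained one-component rates under conditions which keep a positive angle between the two component spaces. There the size of the angle affects only constants. Yu, Levine and Cheng [7] showed that a sparse high-dimensional linear part can slow the estimation of a nonparametric part. An eigenvalue condition allows the angle to be zero. It resembles a bound on the sieve measure of ill-posedness [8], whereas an angle condition resembles a link condition [9].

We prove matching lower and upper bounds under the population form of the eigenvalue condition, with constant $\kappa$, and conditions C1–C6 of Section 4. These include $a>1$, $b>a/2+1$ and $r\ge1$. If $2r>q$, the minimax exponent is a continuous, strictly increasing function of $\kappa$. It runs from $(2b-1)/q$ to $2r/(2r+1)$, and it equals the exponent of $s_n$ at a single point. We know of no earlier result for this model in which the constant of an eigenvalue bound determines the exponent. The main step is a sharp inequality for the speed at which the angle can close as $m$ grows.

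Section 2 states the model and the eigenvalue condition, and Section 3 constructs an estimator. Section 4 contains the results. Section 5 describes the least favourable designs and tabulates some exponents. The proofs are collected in the Appendix.

## §2. Functional Partial Linear Regression Model

Let $H=L^2([0,1])$, with norm $\|\cdot\|$. We observe independent copies of $(X,Z,Y)$, where
$$Y=\mu_0(X,Z)+\epsilon,\qquad \mu_0(X,Z)=\langle\beta_0,X\rangle+g_0(Z).\tag{1}$$
Here $X\in H$ has mean zero, $Z\in[0,1]$, and $\epsilon$ has median zero and is independent of $(X,Z)$. The covariance operator $\Sigma$ of $X$ has eigenvalues $\lambda_1>\lambda_2>\cdots>0$ and an orthonormal basis of eigenfunctions $v_j$. Put $\xi_j=\langle X,v_j\rangle$, $\beta_{0j}=\langle\beta_0,v_j\rangle$ and $\Gamma=\mathsf E\,\mathsf{Cov}(X|Z)$, so that $0\le\Gamma\le\Sigma$.

The operator $\widehat\Sigma=n^{-1}\sum_iX_i\otimes X_i$ has eigenpairs $(\widehat\lambda_j,\widehat v_j)$ and score vectors $\widehat\xi_j=(\langle X_i,\widehat v_j\rangle)_{i\le n}$. Let $\widehat P_m$ be the projection onto $\widehat V_m=\mathrm{span}(\widehat v_1,\dots,\widehat v_m)$.

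Let $\Lambda_n$ be the Gram matrix of the residuals of $\widehat\xi_1,\dots,\widehat\xi_m$ after regression on splines in $Z$. Condition C7 of [4] asks that $\lambda_{\min}(\Lambda_n/n)$ stay away from zero. Taken literally this is impossible, since $\lambda_{\min}(\Lambda_n/n)\le\widehat\lambda_m\to0$ in probability. The condition is invoked there to obtain Lemma 7 of [4], namely
$$C_1\le\lambda_{\min}(\Lambda_n/n)/\lambda_m\le C_2\quad\text{with probability tending to one.}\tag{2}$$
We work with the population form of (2). For a fixed $\kappa\in(0,1)$, it is
$$\langle u,\Gamma u\rangle\ge\kappa\lambda_m\|u\|^2\qquad\text{for all }m\ge1,\ u\in\mathrm{span}(v_1,\dots,v_m).\tag{3}$$
It holds if $\mathsf E(X|Z)=0$, and more generally under the angle condition $\Gamma\ge\kappa\Sigma$.

## §3. Estimation Method

The tuning uses the constants $a,b,r,\kappa,C_0$ of Section 4. Since rates are unaffected, we suppose here that there are four independent samples of the same even size $n$, one for each step. Steps 1–3 remove the heavy tails of the error, using differencing [10] and a one-step correction [11]. Non-unique choices are made arbitrarily, and undefined quantities are set to zero.

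**Step 1.** Order the sample by $Z$. For $i\le n/2$ put $W_i=X_{(2i)}-X_{(2i-1)}$ and $D_i=Y_{(2i)}-Y_{(2i-1)}$. Let $\widetilde\beta$ minimize $\sum_i|D_i-\langle u,W_i\rangle|$ over $u\in\widehat V_m$, with $m=\lceil n^{1/(q+1)}\rceil$.

**Step 2.** Cut $[0,1]$ into $\lceil n^{1/4}\rceil$ equal bins. On each bin let $\widetilde g$ be a median of the corresponding $Y_i-\langle\widetilde\beta,X_i\rangle$, truncated to $[-C_0,C_0]$. Put $\widetilde\mu(x,z)=\langle\widetilde\beta,x\rangle+\widetilde g(z)$.

**Step 3.** Estimate the error density at zero by
$$\widetilde f=\max\big\{C_0^{-1},\ \tfrac12n^{-3/4}\,\#\{i:|Y_i-\widetilde\mu(X_i,Z_i)|\le n^{-1/4}\}\big\}.$$

**Step 4.** Form the responses
$$Y_i^*=\widetilde\mu(X_i,Z_i)+\big[\tfrac12-I\{Y_i<\widetilde\mu(X_i,Z_i)\}\big]/\widetilde f.$$
Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Let $\mathcal S_N$ be the space of piecewise polynomials of degree at most $p=\lceil r\rceil-1$ on $N$ equal cells. Take powers of two $N\le N'$ with $\sqrt n/2<N'\le\sqrt n$. Let $\widehat g^{(m)}$ be the $\mathcal S_{N'}$ part of the least squares fit of $Y^*$ on $\mathcal S_{N'}$ and $\widehat\xi_1,\dots,\widehat\xi_m$.

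Choose an empirically orthonormal basis $h_1,\dots,h_{(p+1)N}$ of $\mathcal S_N$ with
$$\langle h_s,\widehat\xi_j\rangle_n=0\qquad\text{for }j<s.\tag{4}$$
If the $h_s$ are chosen from last to first, each must satisfy $(p+1)N-1$ linear constraints, so such a basis exists. For $L=1,2,4,\dots$ put $m_L=(n/L)^{1/q}$, and define
$$\widehat g=\sum_L\ \sum_{L\le s<2L,\ s\le(p+1)N}\big\langle\widehat g^{(\lceil m_L\rceil)},h_s\big\rangle_n\,h_s.\tag{5}$$

Projecting an undersmoothed fit is a known device; see [5] and its references. The additions here are the ordering (4) and the use of a different number of principal components for each block of coefficients.

## §4. Asymptotic Results

Fix $a>1$, $b>a/2+1$, $r\ge1$, $\kappa\in(0,1)$ and $C_0\ge2^{a+1}$. Note that $q>2a+1$. The letters $c,C$ denote positive constants depending only on these quantities, and $|\cdot|$ is the Euclidean or $\ell^2$ norm. Let $\mathcal P_\kappa$ be the set of laws of the form (1) satisfying the following conditions.

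C1. $\mathsf E\xi_j^4\le C_0\lambda_j^2$ for all $j$. Hence $\mathsf E\|X\|^4\le C$.

C2. $C_0^{-1}j^{-a}\le\lambda_j\le C_0j^{-a}$ and $\lambda_j-\lambda_{j+1}\ge C_0^{-1}j^{-a-1}$ for all $j$.

C3. $|\beta_{0j}|\le C_0j^{-b}$ for all $j$.

C4. $\|g_0^{(k)}\|_\infty\le C_0$ for $0\le k\le p$, and $|g_0^{(p)}(s)-g_0^{(p)}(t)|\le C_0|s-t|^{r-p}$.

C5. $Z$ has a density with values in $[C_0^{-1},C_0]$ on $[0,1]$.

C6. $\epsilon$ has a density $f_\epsilon\le C_0$ with $f_\epsilon(0)\ge C_0^{-1}$ and $|f_\epsilon(t)-f_\epsilon(0)|\le C_0|t|$.

C7$_\kappa$. Inequality (3) holds.

**Remark 1** C1–C6 are uniform versions of the conditions of [4], with C6 imposed at the median. Cauchy errors are allowed. By Lemma 7(c) below, every law in $\mathcal P_\kappa$ satisfies (2) with any $C_1<\kappa$ and $C_2>1$, for equally spaced knots and the tuning of Theorem 2 of [4].

For $0<s<1$ put
$$J(s)=s\sum_{i\ge1}\frac{\kappa^i}{i-s}.$$
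This function increases strictly from $0$ to $\infty$. Let $\theta=\theta(\kappa)$ be the root of $J(\theta)=1$. It is a smooth function of $\kappa$, and decreases from $1$ to $0$ as $\kappa$ increases from $0$ to $1$. Set
$$\gamma=a\,\theta(\kappa),\qquad\gamma_*=\frac q{q+1},\qquad\rho_n=n^{-2r/(2r+1)}+\sigma_n,$$
where
$$\sigma_n=\begin{cases}n^{-2r(1-\gamma/q)/(2r+1-\gamma/\gamma_*)},&\gamma<\gamma_*,\\ n^{-q/(q+1)}\ln n,&\gamma=\gamma_*,\\ n^{-(1-\gamma/q)},&\gamma>\gamma_*.\end{cases}$$

**Theorem 2** There is $c>0$ such that, for all large $n$,
$$\inf_{\overline g}\sup_{\mathsf P\in\mathcal P_\kappa}\mathsf P\big(\|\overline g-g_0\|^2\ge c\rho_n\big)\ge\frac13.$$
The infimum is over all estimators based on $n$ observations. The bound already holds for $N(0,1)$ errors and one known law of $(X,Z)$, which may depend on $n$.

**Theorem 3** Take $N\asymp\rho_n^{-1/(2r)}$ in (5). Then, uniformly over $\mathcal P_\kappa$,
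$$\|\widehat g-g_0\|^2=O_p(\rho_n),\qquad\|\widetilde\beta-\beta_0\|^2=O_p(n^{-(2b-1)/(a+2b)}).$$

Thus $\rho_n$ is the minimax rate in probability. The bound for $\widetilde\beta$ is the usual rate of the functional linear model [12], and its exponent does not involve $\kappa$. The next result shows that the slow rate for $\gamma>\gamma_*$ also occurs at laws which do not change with $n$.

**Theorem 4** Let $\gamma>\gamma_*$. There is one law of $(X,Z)$ with the following property. For every sequence of estimators $\overline g_n$ and every $\alpha>1-\gamma/q$, some law in $\mathcal P_\kappa$ has this design, $N(0,1)$ errors, $g_0$ proportional to $\cos\pi z$, and $\|\overline g_n-g_0\|^2\ne O_p(n^{-\alpha})$.

Let $\kappa_*$ solve $a\theta(\kappa_*)=\gamma_*$. Comparing exponents gives the following corollary.

**Corollary 5** Over $\mathcal P_\kappa$, the rate $s_n$ of [4] compares with the minimax rate as follows.

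(i) Let $2r\ge q$. Then $s_n$ is attainable if and only if $\kappa>\kappa_*$. The ratio $\rho_n/s_n$ is of order $\ln n$ at $\kappa=\kappa_*$, and grows as a power of $n$ for $\kappa<\kappa_*$.

(ii) Let $2r>q$ and $\kappa>\kappa_*$. Then the exponent of $\rho_n$ lies strictly between $q/(q+1)$ and $2r/(2r+1)$.

(iii) Let $2r<q$. Then $s_n\asymp n^{-2r/(2r+1)}$ is attainable if and only if $\gamma\le q/(2r+1)$.

By Remark 1 and Theorem 4, the bound $\|\widehat g-g_0\|^2=O_p(s_n)$ does not follow from C1–C6 and (2) when $2r\ge q$, whatever estimator is used.

## §5. Examples

### 5.1 Least Favourable Designs

Let $Z$ be uniform and $\phi_s(z)=\sqrt2\cos\pi sz$, $s\ge1$. Take finitely many sequences $w_s=(w_{sj})_{j\ge1}$ with disjoint supports, each satisfying
$$\sum_{j\le m}\frac{w_{sj}^2}{1-\kappa(j/m)^a}\le1\qquad\text{for all }m.\tag{6}$$
In particular $|w_s|\le1$. Let $(G_j)$ be a centred Gaussian sequence, independent of $Z$, with covariance $I-\sum_sw_sw_s^{\mathsf T}$. Define
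$$\zeta_j=\sum_sw_{sj}\phi_s(Z)+G_j,\qquad X=\sum_jj^{-a/2}\zeta_jv_j.\tag{7}$$

Theorem 4 uses a single sequence, with $|w_1|=1$ and $w_{1j}^2\le Cj^{-\gamma-1}$. The first $m$ scores then reproduce $\phi_1(Z)$ with mean squared error $O(m^{-\gamma})$. A change of $g_0$ along $\phi_1$ can therefore be almost cancelled by a change of the slope. Lemma 6 shows that (3) allows no faster decay. Theorem 2 hides a whole block of frequencies in this way when $\gamma<\gamma_*$, and about $\ln n$ blocks when $\gamma=\gamma_*$.

### 5.2 Numerical Values

Table 1 takes $a=2$, $b=5/2$ and $r=6$. The exponent of $s_n$ is then $6/7\approx0.857$, and the exponent for known $\beta_0$ is $12/13\approx0.923$. The value $\theta=1/2$ occurs when $\sqrt\kappa\,\mathrm{artanh}\sqrt\kappa=1$.

**Table 1** Minimax exponents (decimals are rounded)

| $\kappa$ | $\to0$ | 0.1 | 0.5 | 0.695 | $\kappa_*\approx0.797$ | 0.9 | $\to1$ |
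|---|---|---|---|---|---|---|---|
| $\theta(\kappa)$ | 1 | 0.908 | 0.625 | 1/2 | 3/7 | 0.342 | 0 |
| exponent of $\rho_n$ | 2/3 | 0.697 | 0.792 | 5/6 | 6/7, with $\ln n$ | 0.871 | 12/13 |

## Appendix: Proof of Theorems

The first lemma is deterministic. After a logarithmic change of variable, (8) below is a defective renewal inequality, and $\theta$ is the exponent which makes its kernel proper, as in classical renewal theory [13].

**Lemma 6** In a real Hilbert space, let $x_1,\dots,x_M$ be orthogonal with $\|x_j\|^2=\ell_j$ and $\ell_1\ge\cdots\ge\ell_M>0$. Suppose that a vector $h$ satisfies
$$\Big\|h-\sum_{j\le m}u_jx_j\Big\|^2\ge\kappa\ell_m|u|^2\qquad\text{for all }m\le M,\ u\in\mathbb R^m.$$
Let $d_m$ be the distance from $h$ to $\mathrm{span}(x_1,\dots,x_m)$, with $d_0=\|h\|$. Then
$$d_m^2\ge c_\kappa(\ell_m/\ell_L)^{\theta(\kappa)}d_{L-1}^2,\qquad1\le L\le m\le M.$$
The constant $c_\kappa$ depends only on $\kappa$ and is bounded away from zero on compact subsets of $(0,1)$.

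**Proof of Lemma 6** Put $p_j=\langle h,x_j\rangle^2/\ell_j$ and $t_j=\ell_L/\ell_j$. Minimizing the difference of the two sides of the hypothesis over $u$ gives $\sum_{j\le m}p_j/(1-\kappa t_j/t_m)\le\|h\|^2$. Taking the largest $m$ with $t_m\le x$, we get
$$\sum_{t_j\le x}\frac{p_j}{1-\kappa t_j/x}\le\|h\|^2\qquad\text{for all }x>0.$$
Let $T(x)=\|h\|^2-\sum_{t_j\le x}p_j\ge0$ and $F(u)=(1-\kappa)/(1-\kappa u)$. The measure $\mathrm dF$ has mass $\kappa$ on $[0,1]$, and
$$T(x)-\int_0^1T(xu)\,\mathrm dF(u)=(1-\kappa)\|h\|^2-\sum_{t_j\le x}p_jF(t_j/x)\ge0.\tag{8}$$
Expanding $F$ in powers of $u$ gives, for $0<s<1$,
$$\psi(s):=\int_0^1u^{-s}\,\mathrm dF(u)=(1-\kappa)\sum_{i\ge1}\frac{i\kappa^i}{i-s}=\kappa+(1-\kappa)J(s).$$
Hence $\psi(\theta)=1$, and $\psi(\theta')>1$ for $\theta'=(1+\theta)/2$.

Let $S(x)=(x^{-\theta}+x^{-\theta'})I\{x>\varepsilon\}$ with $0<\varepsilon<1$. Since $F'\le\kappa/(1-\kappa)$, for $x\ge1$ we have
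$$\int_0^1S(xu)\,\mathrm dF(u)\ge S(x)+(\psi(\theta')-1)x^{-\theta'}-\frac{2\kappa\,\varepsilon^{1-\theta'}}{(1-\kappa)(1-\theta')\,x}\ge S(x).$$
The last step holds for a small $\varepsilon$, which can be chosen locally uniformly in $\kappa$.

Put $U=(\varepsilon/2)d_{L-1}^2S-T$, a function bounded above. On $(0,1)$ we have $S\le2/\varepsilon$ and $T\ge d_{L-1}^2$, so $U\le0$ there. For $x\ge1$,
$$U(x)\le\int_0^1U(xu)\,\mathrm dF(u)\le\kappa\sup U^+.$$
Therefore $\sup U^+=0$. Finally, $d_m^2\ge T(t_m)\ge(\varepsilon/2)d_{L-1}^2t_m^{-\theta}$. □

In the next two lemmas all probability statements are uniform over $\mathcal P_\kappa$. Put $M=\lceil n^{1/q}\rceil$ and $\eta_n=n^{-(1/2-a/q)/3}$. Then $\eta_n\to0$ and $n^{-1/2}=o(\eta_n^2\lambda_M)$. By C1, the operator norm $\Delta=\|\widehat\Sigma-\Sigma\|$ is $O_p(n^{-1/2})$. By Weyl's inequality we may therefore work on the event
$$\Delta\le\eta_n^2\widehat\lambda_M,\qquad\lambda_j/2\le\widehat\lambda_j\le2\lambda_j\quad(j\le M),$$
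whose probability tends to one.

**Lemma 7** With probability tending to one, the following hold for all $m\le M$ and $u\in\widehat V_m$.

(a) $\langle u,\Gamma u\rangle\ge(\kappa-C\eta_n)\widehat\lambda_m\|u\|^2$.

(b) The vector $\beta^{[m]}=(I-\widehat P_m)\beta_0$ satisfies $\|\widehat\Sigma^{1/2}\beta^{[m]}\|^2\le2\lambda_m\|\beta^{[m]}\|^2\le C(m^{-q}+\Delta^2)$.

(c) For all $h\in\mathcal S_{N'}$, we have $c\|h\|\le\|h\|_n\le C\|h\|$ and
$$\|h(Z)-\langle u,X\rangle\|_n^2\ge(\kappa-C\eta_n)\widehat\lambda_m\|u\|^2.$$
Part (c) holds for any fixed polynomial degree and any sequence $N'\le\sqrt n$.

**Proof of Lemma 7** (a) We use the argument of Davis and Kahan [14]. Let $P'$ project onto the $v_j$ with $\lambda_j<(1-\eta_n)\widehat\lambda_m$. Write $u=\widehat\Sigma u'$ with $u'\in\widehat V_m$ and $\|u'\|\le\|u\|/\widehat\lambda_m$. Then $P'u=\Sigma P'u'+P'(\widehat\Sigma-\Sigma)u'$, and so
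$$\|P'\widehat P_m\|\le(1-\eta_n)\|P'\widehat P_m\|+\eta_n^2.$$
Thus $\|P'u\|\le\eta_n\|u\|$. By (3) and $\Gamma\le\Sigma$,
$$\|\Gamma^{1/2}u\|\ge\|\Gamma^{1/2}(I-P')u\|-\|\Sigma^{1/2}P'u\|\ge\big[\kappa^{1/2}(1-\eta_n)^{3/2}-\eta_n\big]\widehat\lambda_m^{1/2}\|u\|.$$

(b) The first inequality holds because $\widehat\Sigma\le2\lambda_mI$ on $\widehat V_m^\perp$. If $\lambda_j\ge4\lambda_m$, the identity
$$(\widehat\Sigma-\lambda_j)(I-\widehat P_m)v_j=(I-\widehat P_m)(\widehat\Sigma-\Sigma)v_j$$
gives $\|(I-\widehat P_m)v_j\|\le2\Delta/\lambda_j$. All other indices satisfy $j\ge cm$. Hence
$$\lambda_m^{1/2}\|\beta^{[m]}\|\le C\Delta\sum_jj^{a/2-b}+C\lambda_m^{1/2}m^{1/2-b}\le C(\Delta+m^{-q/2}).$$

(c) Take a basis $(\pi_s)$ of $\mathcal S_{N'}$ which is orthonormal for the law of $Z$, with each $\pi_s$ supported in one cell. By C5, $\sum_s\pi_s^2\le CN'$. The empirical Gram matrix is block diagonal, with blocks of fixed size. By Bernstein's inequality for each entry, its eigenvalues lie in $[1/2,2]$ outside an event of probability $CN'e^{-cn/N'}$. This proves the equivalence of norms.

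Put $R=X-\sum_s\pi_s(Z)\mathsf E[\pi_s(Z)X]$. The norm $\|X-R\|$ is at most $C$ times the conditional mean of $\|X\|$ given the cell of $Z$. Hence $\mathsf E\|R\|^4\le C$. Since $\langle u,X-R\rangle$ is a function in $\mathcal S_{N'}$,
$$\inf_{h\in\mathcal S_{N'}}\|h-\langle u,X\rangle\|_n^2\ge\|\langle u,R\rangle\|_n^2-2\|u\|^2\sum_s\Big\|\frac1n\sum_i\pi_s(Z_i)R_i\Big\|^2.$$
As $\mathsf E[\pi_s(Z)R]=0$, the sum over $s$ has mean at most $CN'/n\le Cn^{-1/2}$. Uniformly in $u\in H$, the first term is at least $\mathsf E\langle u,R\rangle^2-O_p(n^{-1/2})\|u\|^2$. Also $\mathsf E\langle u,R\rangle^2\ge\langle u,\Gamma u\rangle$. Now apply (a). □

**Lemma 8** We have $\|\widetilde\beta-\beta_0\|^2=O_p(n^{-(2b-1)/(a+2b)})$. Moreover,
$$Y_i^*=\mu_0(X_i,Z_i)+B_i+\epsilon_i^*,\qquad\|B\|_n^2=O_p(1/n).$$
Given the first three samples and the covariates of the fourth, $B$ is fixed and the $\epsilon_i^*$ are independent, centred and bounded by $C_0$.

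**Proof of Lemma 8** *The slope.* Here $m=\lceil n^{1/(q+1)}\rceil$, so $m^{-q}\asymp m/n$. Since $b>a/2+1$,
$$m^{a+1}/n\asymp n^{-(2b-1)/(a+2b)}=o(n^{-1/2}).\tag{9}$$
Put $\|u\|_W^2=(2/n)\sum_i\langle u,W_i\rangle^2\le4\|\widehat\Sigma^{1/2}u\|^2$.

Given all the $Z_i$, the $W_i$ are independent. The operator $(2/n)\sum_iW_i\otimes W_i$ has conditional mean at least $(2/n)\sum_{i\le n}\mathsf{Cov}(X_i|Z_i)$. By C1, it is within $O_p(n^{-1/2})$ of its conditional mean in Hilbert–Schmidt norm, and the last sum is within $O_p(n^{-1/2})$ of $2\Gamma$. Lemma 7(a) gives, with probability tending to one,
$$\|u\|_W^2\ge c\lambda_m\|u\|^2,\qquad u\in\widehat V_m.\tag{10}$$

Write $D_i=\langle\widehat P_m\beta_0,W_i\rangle+r_i+e_i$, where $e_i$ is the difference of the two errors. Given the covariates, the $e_i$ are independent and symmetric. By C6 their common density is at most $C_0$, and at least $c$ on a fixed interval $[-t_0,t_0]$. So $G(t)=\mathsf E(|e_i-t|-|e_i|)$ satisfies $G(t)\le Ct^2$ everywhere and $G(t)\ge ct^2$ on $[-t_0,t_0]$.

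The function $g_0$ is Lipschitz. The spacings of the $Z_i$ have sum at most one and maximum $o_p(1)$. Also $\max_i\|W_i\|=O_p(n^{1/4})$. Lemma 7(b) and (9) therefore give $n^{-1}\sum_ir_i^2=O_p(m/n)$ and $\max_i|r_i|=o_p(1)$.

Fix $t>0$. On the sphere $\|u\|_W=t\sqrt{m/n}$ of $\widehat V_m$, consider the convex function
$$\Psi(u)=\frac2n\sum_i\big(|e_i+r_i-\langle u,W_i\rangle|-|e_i+r_i|\big).$$
By (9) and (10), $\max_i|\langle u,W_i\rangle|=o_p(1)$ uniformly on the sphere. So, with probability tending to one, the conditional mean of $\Psi(u)$ is at least $ct^2m/n-Cn^{-1}\sum_ir_i^2$ there. By symmetrization and contraction [15], the supremum of the absolute centred process has conditional mean at most $Ctm/n$.

For large $t$, then, $\Psi>0$ on the sphere with probability close to one. Since $\Psi(0)=0$, convexity gives $\|\widetilde\beta-\widehat P_m\beta_0\|_W^2=O_p(m/n)$. The slope bound follows from (10) and Lemma 7(b). In particular $\|\widetilde\beta-\beta_0\|^4=o_p(1/n)$.

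*The bin medians.* Condition on $\widetilde\beta$. In a bin $I$ with midpoint $z_I$, we have $Y-\langle\widetilde\beta,X\rangle-g_0(z_I)=\epsilon+V$. Here $V$ is independent of $\epsilon$, and
$$\mathsf E(|V|\mid Z\in I)\le b_I:=Cn^{-1/4}+\|\widetilde\beta-\beta_0\|\,\mathsf E(\|X\|\mid Z\in I).$$
So the distribution function of $\epsilon+V$ in the bin is uniformly within $C_0b_I$ of the error distribution function $F_\epsilon$. Let $k_I$ be its uniform distance from its empirical version, with $k_I=1$ for an empty bin.

By C6, $|F_\epsilon(t)-1/2|\ge c\min(|t|,1)$. Together with the truncation, this gives $|\widetilde g-g_0|\le C(b_I+k_I)$ on $I$. If $n_I$ is the bin count, the Dvoretzky–Kiefer–Wolfowitz inequality yields $\mathsf Ek_I^4\le C\mathsf E(n_I+1)^{-2}\le Cn^{-3/2}$. Sum over the bins and use Jensen's inequality and $\mathsf E\|X\|^4\le C$. For $\delta=\widetilde\mu-\mu_0$ we obtain
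$$\int\delta^4\,\mathrm d\mathsf P_{X,Z}=O_p(1/n).\tag{11}$$

*The correction.* Before truncation, $\widetilde f$ has conditional bias at most $C(n^{-1/4}+\int|\delta|\,\mathrm d\mathsf P_{X,Z})$ and conditional variance at most $Cn^{-3/4}$. Thus $\widetilde f-f_\epsilon(0)=O_p(n^{-1/4})$. With $\delta_i=\delta(X_i,Z_i)$, the conditional bias of $Y_i^*$ is $B_i=\delta_i-[F_\epsilon(\delta_i)-1/2]/\widetilde f$. By C6,
$$|B_i|\le C\big(|\widetilde f-f_\epsilon(0)|\,|\delta_i|+\delta_i^2\big).$$
Now (11) gives $\|B\|_n^2=O_p(1/n)$. The bound on $\epsilon_i^*$ follows from $\widetilde f\ge C_0^{-1}$. □

The remaining lemmas build the lower bound.

**Lemma 9** The design (7) satisfies C1, C2, C5 and C7$_\kappa$, with $\lambda_j=j^{-a}$. The variables $\phi_s(Z)-\sum_jw_{sj}\zeta_j$ are orthogonal, with second moments $1-|w_s|^2$.

**Proof of Lemma 9** The $\zeta_j$ are centred and orthonormal, and $\mathsf E[\phi_s(Z)\zeta_j]=w_{sj}$. This gives C2 and the last assertion. Each $\zeta_j$ has the law of $w\phi_s(Z)+\sqrt{1-w^2}\,G$ with $G$ an independent standard normal variable. Since $\mathsf E\phi_s^4(Z)=3/2$, we get $\mathsf E\zeta_j^4\le3$.

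For $u=\sum_{j\le m}u_jv_j$, put $y_j=j^{-a/2}u_j$. By the Cauchy–Schwarz inequality, (6) and disjointness of supports,
$$\langle u,\Gamma u\rangle=|y|^2-\sum_s(w_s^{\mathsf T}y)^2\ge|y|^2-\sum_{j\le m}\big(1-\kappa(j/m)^a\big)y_j^2=\kappa m^{-a}\|u\|^2.\qquad\square$$

**Lemma 10** There are $\eta\in(0,1/2]$ and a probability density $\nu(t)\le Ct^{-\gamma-1}$ on $[1,\infty)$ with the following property. Let $x_0>0$ and $1<y_0\le\infty$. Let $\iota:[1,y_0)\to\mathbb N$ be measurable, with
$$|\iota(t)/x_0-t|\le\eta\sqrt t.$$
Then the weights $w_j^2=\int_{\{\iota=j\}}\nu(t)\,\mathrm dt$ satisfy (6).

**Proof of Lemma 10** Choose $\gamma<\gamma'<\min(a,\gamma+1/2)$, and put $\omega=(1-\kappa)(a-\gamma')/(a-\gamma)<1$. For $t>0$ define
$$\nu(t)=c_\nu(t^{-\gamma-1}-\omega t^{-\gamma'-1}),$$
where $c_\nu$ makes the integral over $[1,\infty)$ equal to one.

Let $k(u)=\kappa u^a/(1-\kappa u^a)$ on $[0,1]$. Termwise integration gives
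$$\int_0^yk(t/y)\,t^{-s-1}\,\mathrm dt=\frac{J(s/a)}{s}\,y^{-s},\qquad0<s<a.$$
Since $\kappa u^a\le k(u)\le\kappa u^a/(1-\kappa)$, the choice of $\omega$ gives $\int_0^1k(t/y)\nu(t)\,\mathrm dt\ge0$ for $y\ge1$. Also $J(\gamma/a)=1<J(\gamma'/a)$. Hence there is $c_1>0$ such that
$$\int_1^yk(t/y)\nu(t)\,\mathrm dt\le\int_y^\infty\nu(t)\,\mathrm dt-c_1y^{-\gamma'},\qquad y\ge1.\tag{12}$$

Fix $m$ such that $\{\iota\le m\}$ is nonempty, and let $y$ be the supremum of this set. Then $y$ is finite and $m\ge x_0(y-\eta\sqrt y)$. If $\iota(t)\le m$, it follows that
$$\iota(t)/m\le\min\{1,\ (t/y)(1+4\eta t^{-1/2})\}.$$
As $k'(u)\le Cu^{a-1}$, we get $k(\iota(t)/m)\le k(t/y)+C\eta t^{-1/2}(t/y)^a$. The $\nu$-integral of the last term over $[1,y]$ is at most
$$C\eta y^{-a}\int_0^yt^{a-\gamma'-1}\,\mathrm dt\le C\eta y^{-\gamma'}.$$
The left side of (6) equals $\int_{\{\iota\le m\}}[1+k(\iota(t)/m)]\nu(t)\,\mathrm dt$. By (12) it is at most $1-(c_1-C\eta)y^{-\gamma'}$, which is at most one for small $\eta$. □

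**Lemma 11** There is a constant $A$ with the following property. Let $\mathcal L$ be a set of powers of two not exceeding $n^{1/(q+1)}$. Then there are disjointly supported sequences $w_s$, for $L\le s<2L$ and $L\in\mathcal L$, which satisfy (6) and
$$1-|w_s|^2\le C(L/m_L)^\gamma.\tag{13}$$
Each $j$ in the support of $w_s$ lies in $[Ax,2Ax)$ for a power of two $x\in[L,m_L]$, and
$$w_{sj}^2\le C(L/x)^{\gamma+1}m_L/x.\tag{14}$$

**Proof of Lemma 11** Note that $m_L\ge L$ for $L\in\mathcal L$. For each $s\in[L,2L)$ and each power of two $x\in[L,m_L]$, cut a separate copy of $[x/L,2x/L)$ into
$$K_{L,x}=\big\lceil\eta^{-1}(x/L)^{1/2}+x^2/(Lm_L)\big\rceil$$
equal half-open pieces. Each piece has length at most $\min\{\eta(x/L)^{1/2},m_L/x\}$. For fixed $s$, the pieces partition an interval $[1,y_L)$ with $y_L>m_L/L$.

For fixed $x$, summing two geometric series gives
$$\sum_{L\in\mathcal L:\ L\le x\le m_L}LK_{L,x}\le2\sum_{L\in\mathcal L:\ L\le x\le m_L}\big(\eta^{-1}\sqrt{Lx}+x^2/m_L\big)\le Ax/2,\tag{15}$$
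with $A$ depending only on $\eta$ and $q$.

Dilate each piece by the factor $AL$. It becomes a subinterval of $[Ax,2Ax)$ of length $Ax/K_{L,x}\ge2$, so it contains at least $Ax/(2K_{L,x})$ integers. Spread a unit mass evenly over these integers. By (15), each integer receives total mass at most one. Hence any $k$ dilated pieces together contain at least $k$ integers. By Hall's marriage theorem, we can choose one integer in each dilated piece so that all the choices are distinct.

Let $\iota_s(t)$ be the integer chosen for the piece of $s$ which contains $t$. Lemma 10 applies with $x_0=AL$ and $y_0=y_L$, and it defines $w_s$. The bound $\nu(t)\le Ct^{-\gamma-1}$ gives (13). Together with the bound on the length of a piece, it gives (14). □

**Lemma 12** There is an absolute constant $\varepsilon_0>0$ such that, for each $L\ge1$, some finite set $\Omega_L$ of vectors $(x_s)_{L\le s<2L}\in[-1,1]^L$ has the following properties. It has at least $16^L$ elements, their mutual distances are at least $\varepsilon_0\sqrt L$, and $\|\sum_sx_s\phi_s\|_\infty\le2\sqrt{2L}$ for each element.

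**Proof of Lemma 12** Put $P_x=\sum_sx_s\phi_s$. Let $\mathcal K$ be the set of $x\in[-1,1]^L$ with $|P_x(i/(8L))|\le\sqrt{2L}$ for $0\le i\le8L$. Bernstein's inequality $\|P_x'\|_\infty\le2\pi L\|P_x\|_\infty$ shows that $\|P_x\|_\infty\le2\sqrt{2L}$ on $\mathcal K$.

The set $\mathcal K$ is an intersection of at most $10L$ symmetric slabs, each of standard Gaussian measure at least $1/2$. Šidák's inequality [16] states that such an intersection has Gaussian measure at least the product of the measures. So $\mathcal K$ has measure at least $2^{-10L}$. A ball of radius $\varepsilon_0\sqrt L$ has Gaussian measure at most $(\sqrt e\,\varepsilon_0)^L$. For small $\varepsilon_0$, a maximal $\varepsilon_0\sqrt L$-separated subset of $\mathcal K$ is therefore large enough. □

Both bounds are expressed through the quantities
$$\mathcal E_L=\frac Ln\Big(\frac{m_L}L\Big)^\gamma=n^{-(1-\gamma/q)}L^{1-\gamma/\gamma_*}.$$
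When $\gamma<\gamma_*$, let $L_0=\sigma_n^{-1/(2r)}$. This is the real solution of $\mathcal E_{L_0}=L_0^{-2r}$.

**Proof of Theorem 2** Suppose that $\mathcal L$ is as in Lemma 11 and
$$\sum_{L\in\mathcal L}L^r\mathcal E_L^{1/2}\le C.\tag{16}$$
We first prove the lower bound with $\sum_{L\in\mathcal L}\mathcal E_L$ in place of $\rho_n$.

Use the design (7) with the weights of Lemma 11, and $N(0,1)$ errors. Draw the blocks $(x_s)_{L\le s<2L}$ independently and uniformly from the sets $\Omega_L$. For a small constant $\delta>0$, set
$$c_s=\delta(\mathcal E_L/L)^{1/2}x_s,\qquad g_0=\sum_sc_s\phi_s,\qquad\beta_{0j}=-j^{a/2}\sum_sc_sw_{sj}.$$

Block $L$ of $g_0$ is a cosine polynomial of degree less than $2L$, with supremum norm at most $C\delta\mathcal E_L^{1/2}$. By Bernstein's inequality its Hölder norm of order $r$ is at most $C\delta L^r\mathcal E_L^{1/2}$. So (16) gives C4 for small $\delta$.

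Next, $c_s^2\le\delta^2m_L^{\gamma-q}L^{-\gamma-1}$. For $j$ in the support of $w_s$, (14) gives
$$j^{2b}\beta_{0j}^2=j^{q+1}c_s^2w_{sj}^2\le C\delta^2(x/m_L)^{q-\gamma-1}\le C\delta^2,$$
because $q>\gamma+1$. Thus C3 holds, and all these laws belong to $\mathcal P_\kappa$.

The regression function is $\sum_sc_s\big(\phi_s(Z)-\sum_jw_{sj}\zeta_j\big)$. Take two parameters which differ only in block $L$. By Lemma 9 and (13), the Kullback–Leibler divergence between the laws of the sample is
$$\frac n2\sum_{L\le s<2L}(c_s-c_s')^2(1-|w_s|^2)\le C\delta^2n\,\mathcal E_L(L/m_L)^\gamma=C\delta^2L.$$
Choose $\delta$ so that this is at most $L\ln2$. Fano's inequality [17], applied conditionally on the other blocks, shows that any guess of block $L$ is wrong with probability at least
$$1-\frac{L\ln2+\ln2}{L\ln16}\ge\frac12.$$

Given $\overline g$, let $I_L$ be the indicator of the event
$$\sum_{L\le s<2L}\langle\overline g-g_0,\phi_s\rangle^2\ge\varepsilon_0^2\delta^2\mathcal E_L/4.$$
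Guessing the nearest candidate shows that $\mathsf EI_L\ge1/2$. The ratio $\sum_L\mathcal E_LI_L/\sum_L\mathcal E_L$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. By Bessel's inequality, $\|\overline g-g_0\|^2\ge c\sum_L\mathcal E_L$ on that event. This proves the claim.

The same argument applies with all $w_s=0$, one block $L\asymp n^{1/(2r+1)}$, and $L/n$ in place of $\mathcal E_L$. It gives the classical lower bound $n^{-2r/(2r+1)}$. It remains to obtain $\sigma_n$.

If $\gamma>\gamma_*$, take $\mathcal L=\{1\}$.

If $\gamma=\gamma_*$, then $\mathcal E_L=n^{-q/(q+1)}$ for every $L$. Take all powers of two up to $\min\{n^{1/(q+1)},n^{q/(2r(q+1))}\}$. Their number is of order $\ln n$, and the sum in (16) is a bounded geometric series.

If $\gamma<\gamma_*$ and $L_0\le n^{1/(q+1)}$, take the single power of two in $(L_0/2,L_0]$. If instead $L_0>n^{1/(q+1)}$, then $L_0^{-2r}=\mathcal E_{L_0}\le L_0/n$. Hence $\sigma_n\le n^{-2r/(2r+1)}$, and the classical bound suffices. □

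**Proof of Theorem 3** The slope bound is in Lemma 8. For $\widehat g$, work in the fourth sample on the event of Lemma 7. Regard $\mathcal S_{N'}$ as a subspace of $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$, with projection $\Pi$. Let $Q_m$ project onto the orthogonal complement of $\widehat\xi_1,\dots,\widehat\xi_m$. Put $A_m=\Pi Q_m$, viewed as an operator on $\mathcal S_{N'}$, with $A_0=I$.

The vectors $\widehat\xi_j$ are orthogonal, with squared norms $\widehat\lambda_j$. By Lemma 7(c), Lemma 6 applies to every $h\in\mathcal S_{N'}$ with the constant $\kappa-C\eta_n$, and $d_m^2=\langle h,A_mh\rangle_n$. Since $\theta(\kappa-C\eta_n)=\theta(\kappa)+O(\eta_n)$ and $\eta_n\ln M\to0$, we obtain
$$A_m\ge c(L/m)^\gamma A_{L-1},\qquad1\le L\le m\le M.\tag{17}$$
Taking $L=1$ shows that these operators are invertible.

Let $h$ be in the span of the $h_s$ with $L\le s<2L$. By (4), $A_jh=h$ for all $j<L$. Inverting (17) when $m\ge L$, we find for every $m\le M$ that
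$$\|Q_mA_m^{-1}h\|_n^2=\langle h,A_m^{-1}h\rangle_n\le C\max\{1,(m/L)^\gamma\}\,\|h\|_n^2.\tag{18}$$

By Taylor's formula there are $g'\in\mathcal S_{N'}$ and $g_N\in\mathcal S_N$ with $\|g'-g_0\|_\infty\le Cn^{-1/2}$ and $\|g_N-g_0\|_\infty\le CN^{-r}$. The least squares fit is $\widehat g^{(m)}=A_m^{-1}\Pi Q_mY^*$. Therefore
$$\langle\widehat g^{(m)}-g',h_s\rangle_n=\langle R^{(m)}+\epsilon^*,\,Q_mA_m^{-1}h_s\rangle_n,$$
where $R^{(m)}=B+(g_0-g')+\langle\beta^{[m]},X\rangle$. By Lemmas 7(b) and 8, $\|R^{(m)}\|_n^2\le Cm^{-q}+K_n/n$, where $K_n=O_p(1)$ does not depend on $m$.

Take $m=\lceil m_L\rceil$, so that $m^{-q}\le L/n$. Condition as in Lemma 8. Inequality (18) bounds the operator norm of $Q_mA_m^{-1}$ on block $L$. Hence the conditional mean of $\sum_s\langle\widehat g^{(m)}-g',h_s\rangle_n^2$ over that block is at most
$$C\max\{1,(m/L)^\gamma\}\Big(\|R^{(m)}\|_n^2+\frac Ln\Big)\le C(1+K_n)\Big(\frac Ln+\mathcal E_L\Big).$$

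The empirical projection of $g'$ onto $\mathcal S_N$ is within $\|g'-g_N\|_n\le CN^{-r}+Cn^{-1/2}$ of $g_N$. Summing over the blocks and using the equivalence of norms, we get
$$\|\widehat g-g_0\|^2=O_p\Big(N^{-2r}+\frac Nn+\sum_{L\le(p+1)N}\mathcal E_L\Big),$$
where $L$ runs over powers of two.

The first two terms are $O(\rho_n)$, because $N\asymp\rho_n^{-1/(2r)}\le n^{1/(2r+1)}$. If $\gamma>\gamma_*$, the sum is $O(\mathcal E_1)$. If $\gamma=\gamma_*$, it is $O(n^{-q/(q+1)}\ln n)$. If $\gamma<\gamma_*$, it is $O(\mathcal E_{L_0})$, since $N\le CL_0$. In each case it is $O(\sigma_n)$. □

**Proof of Theorem 4** Apply Lemma 10 with $x_0=1/\eta$, $y_0=\infty$ and $\iota(t)=\lceil x_0t\rceil$. This gives a sequence $w$ satisfying (6), with $|w|=1$ and $w_j^2\le Cj^{-\gamma-1}$. Use the design (7) with the single sequence $w_1=w$.

Let $\Theta\subset\mathbb R\times\ell^2$ be the compact convex set of $\vartheta=(t,(\beta_{0j}))$ with $|t|\le c_0$ and $|\beta_{0j}|\le j^{-b}$. Put $g_0=t\phi_1$. For small $c_0$, all the corresponding laws $\mathsf P_\vartheta$ lie in $\mathcal P_\kappa$.

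With $m=\lceil n^{1/q}\rceil$, define $\vartheta_n$ by
$$t_n=\delta(m^\gamma/n)^{1/2},\qquad\beta_{0j}=-t_nj^{a/2}w_jI\{j\le m\}.$$
Then $j^{2b}\beta_{0j}^2\le C\delta^2m^q/n\le C\delta^2$. So $\vartheta_n\in\Theta$ for small $\delta$, and $\vartheta_n\to0$ by dominated convergence. The regression function of $\vartheta_n$ has second moment
$$t_n^2\sum_{j>m}w_j^2\le C\delta^2/n.\tag{19}$$

Suppose that $\|\overline g_n-g_0\|^2=O_p(n^{-\alpha})$ at every point of $\Theta$. Fix $\alpha'\in(1-\gamma/q,\alpha)$. Then $\Theta$ is the union of the sets
$$\Theta_k=\big\{\vartheta:\ \mathsf P_\vartheta(\|\overline g_n-t\phi_1\|^2>n^{-\alpha'})\le1/4\ \text{ for all }n\ge k\big\}.$$
These sets are closed, by Fatou's lemma and the continuity of the law of the sample in total variation. By Baire's theorem, some $\Theta_k$ has an interior point $\vartheta^*$ relative to $\Theta$.

For a small fixed $\varepsilon\in(0,1)$, the point $(1-\varepsilon)\vartheta^*$ is also interior. Hence $(1-\varepsilon)\vartheta^*+\varepsilon\vartheta_n$ belongs to $\Theta_k$ for large $n$. The functions $g_0$ of these two points are at distance $\varepsilon t_n>2n^{-\alpha'/2}$ for large $n$. So the two laws of the sample are at total variation distance at least $1/2$. By (19), their Kullback–Leibler divergence is at most $C\delta^2$. For small $\delta$ this contradicts Pinsker's inequality. □
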